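# An Exact Algorithm for Extreme Clustering with Cost Sublinear in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset is separable if every distance within a cluster is smaller than every distance between clusters. Online algorithms can cluster such data perfectly, but in high dimension the known guarantees cost about $NK$ distance computations for $N$ points and $K$ clusters. This paper introduces LARCH, a one-pass mini-batch algorithm that breaks this barrier. On every separable dataset in $\mathbb R^d$, in any arrival order, it builds a tree with perfect dendrogram purity in time
$$\big(NK^{2/3+\varepsilon}+K^{O_\varepsilon(1)}\big)\cdot\mathrm{poly}(d,\log N).$$
It needs no margin and no distributional assumption, and $K$ may be any upper bound on the number of clusters. Another choice of parameters gives time $(NK^{0.92}+K^2)\cdot\mathrm{poly}(d,\log N)$. Under the Strong Exponential Time Hypothesis, the exponent of the $K^2$ term is optimal, and either of two mild relaxations of separability rules out any polynomial saving over $NK$.

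## 1 Introduction

In entity resolution, speaker identification and fine-grained image grouping, the number of clusters $K$ grows with the number of points $N$. Kobren, Monath, Krishnamurthy and McCallum [18] call this regime *extreme clustering*. Its bottleneck is that classical methods compare each point with all $K$ clusters.

Their algorithm, PERCH, tries to avoid this cost by routing points through a tree. They prove that on separable data the tree has perfect dendrogram purity in every arrival order. Their evidence for speed is experimental, and they note that the worst case is $O(N^2d)$. Farthest-first traversal [12] recovers separable clusters in time $O(NKd)$. Neither result answers the question behind extreme clustering: can separable data be clustered exactly at a cost per point that is truly sublinear in $K$?

There is reason to expect that it cannot. Separability allows the largest within-cluster distance and the smallest between-cluster distance to be arbitrarily close. Approximate nearest neighbor search loses its polynomial advantage as such a gap closes, and under the Strong Exponential Time Hypothesis (SETH) this loss is unavoidable [27].

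We show that the answer is nevertheless yes. Up to factors polynomial in $d$ and $\log N$, our algorithm spends $K^{2/3+\varepsilon}$ per point, plus a total overhead polynomial in $K$ (Theorem 2). A variant saves a fixed power of $K$ in every dimension, with linear dependence on $d$ (Corollary 2).

The main ingredient is a search theorem that holds for arbitrary point sets (Theorem 1). Given $K$ balls of radius $r$ and a large batch of points, we list the balls containing each point at cost about $K^{2/3}$ per point. The search may fail on some points, but every failure lies within distance slightly more than $\sqrt2\,r$ of one of about $K^{2/3}$ points, which we also find. By Jung's theorem, a cluster of diameter $\Delta$ fits in a ball of radius slightly less than $\Delta/\sqrt2$. The two constants match, so on separable data a failed search also identifies the right cluster.

We also prove that the assumption of [18] sits at a computational boundary (Theorem 3). Under SETH, the polynomial saving disappears if each cluster has its own separation threshold. It also disappears if separability may fail by an arbitrarily small constant factor.

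These results are asymptotic. The algorithm uses fast matrix multiplication, and it updates its tree after batches of $\mathrm{poly}(K)$ points rather than after each point. We make no claim of practical speed.

## 2 The Clustering Problem

The input is a sequence $X$ of $N$ points in $\mathbb R^d$, with repetitions allowed, and an integer $K\le N$. An unknown ground truth $\mathcal C^\star$ partitions $X$ into at most $K$ clusters.

**Definition 1 (Dendrogram purity [14]).** A *cluster tree* is a rooted binary tree whose leaves are the points. For two points $x,y$ in a common cluster $C\in\mathcal C^\star$, consider the fraction of the leaves below their least common ancestor that belong to $C$. The *dendrogram purity* of the tree is the average of this fraction over all such pairs.

The purity is 1 exactly when every cluster is the leaf set of a node.

We count operations on real numbers, including elementary functions and Gaussian sampling. The notation $\tilde O(\cdot)$ hides a factor $(d\log N)^{O(1)}$ whose exponent is an absolute constant. *With high probability* means with probability $1-N^{-c}$, for any desired constant $c$. The algorithm uses $N$ only to set sample sizes and numbers of repetitions. Its time bounds are worst-case, since a subroutine that detects a failure simply aborts.

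## 3 Tree Construction

This section reduces the clustering of a batch to a geometric search problem, which Section 4 solves.

### 3.1 Preliminaries

**Assumption 1 (Separability [18]).** Every Euclidean distance between two points of the same cluster, including the distance 0 from a point to itself, is smaller than every distance between points of different clusters.

Throughout this section, Assumption 1 holds and $Y\subseteq X$ is a working set of $n$ points. Let $\Delta$ be the largest within-cluster distance in $Y$, which the algorithm does not know. For $x,y\in Y$,
$$x\text{ and }y\text{ are in the same cluster}\iff\|x-y\|\le\Delta.\tag{1}$$

A *summary* of $Y$ is a map $\pi:Y\to Y$ such that $x$ and $\pi(x)$ are always in the same cluster. The *size* of a map is the size of its image. Our goal is a summary of size at most $K$.

The classical way to find one is farthest-first traversal. Choose any point, and then $K-1$ times choose a point farthest from those already chosen. Map each point to its nearest chosen point.

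**Fact 1 ([12]).** Farthest-first traversal of a set $S\subseteq Y$ gives a summary of $S$ of size at most $K$, in time $O(|S|Kd)$.

*Proof.* While some cluster meeting $S$ has no chosen point, the farthest point is at distance more than $\Delta$ from every chosen point. It therefore belongs to a new cluster. So every cluster meeting $S$ receives a chosen point, and each point is mapped to a point within distance $\Delta$. ∎

We can afford this procedure on sets of size $\tilde O(K)$.

### 3.2 Covering Clusters by Balls

Let $\tau>0$ be a guess for $\Delta$, and put
$$\gamma=\frac1{10d},\qquad r=\tau\sqrt{(1-\gamma)/2}.$$
Call $\tau$ *good* if $\Delta/(1+\gamma)\le\tau\le\Delta$.

We use two published results.

- A set of diameter $\Delta$ in $\mathbb R^d$ lies in a ball of radius $\Delta\sqrt{d/(2d+2)}$ (Jung [15]).
- If the smallest ball enclosing a finite set $S$ has radius $r^*$, then in time $O(|S|d/\gamma^2)$ one can find a point $\mu(S)$ in the convex hull of $S$ that is within $(1+\gamma)r^*$ of every point of $S$ (Bădoiu and Clarkson [4]).

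**Fact 2.** Let $\tau$ be good, and let $S\subseteq Y$ be a nonempty subset of a cluster $C$. The ball of radius $r$ around $\mu(S)$ contains $S$ and contains no point of $Y\setminus C$.

*Proof.* We have $(1+\gamma)^4\le1/(1-4\gamma)$ and $d/(d+1)\le1-5\gamma\le(1-\gamma)(1-4\gamma)$. So every $y\in S$ satisfies
$$\|y-\mu(S)\|^2\le(1+\gamma)^4\,\frac{\tau^2}{2}\cdot\frac d{d+1}\le r^2.$$
Write $\mu(S)=\sum_y\alpha_yy$ as a convex combination. For $z\in Y\setminus C$,
$$\|z-\mu(S)\|^2=\sum_y\alpha_y\|z-y\|^2-\frac12\sum_{y,y'}\alpha_y\alpha_{y'}\|y-y'\|^2>\Delta^2-\frac{\Delta^2}2\ge r^2.\qquad∎$$

By (1) and Fact 2, we can place a point correctly either by finding such a ball that contains it or by finding a data point within distance $\tau$. The next problem accepts either answer.

**Definition 2 (Ball search).** The input is a set $U$ of at most $n$ points, centers $\mu_1,\dots,\mu_K$, and parameters $\tau>0$ and $\gamma\in(0,1]$. Let $B_k$ be the closed ball of radius $\tau\sqrt{(1-\gamma)/2}$ around $\mu_k$. The output is a set $Z\subseteq U$ of size $\tilde O(K^{2/3})$ and, for every $x\in U$, one of the following:

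- a point of $Z$ within distance $\tau$ of $x$; or
- the complete, possibly empty, list of indices $k$ with $x\in B_k$.

When $\gamma$ is a free parameter, $\tilde O$ also hides a polynomial in $1/\gamma$.

### 3.3 Peeling

We learn balls from a sample, remove the points that they explain, and repeat.

> **Algorithm 1: `Peel`$(Y,\tau)$**
>
> Set $U=Y$. Repeat the following $\lfloor\log_2n\rfloor+1$ times, stopping early if $U$ is empty.
>
> 1. Draw $\lceil(d+1)K\log_2(n+1)+c\log_2N\rceil$ points from $U$, uniformly and independently.
> 2. Split the sample into at most $K$ parts $S_k$ by Fact 1, and set $\mu_k=\mu(S_k)$. Repeat centers if there are fewer than $K$.
> 3. Run ball search on $U$ with these centers.
> 4. Map each point that received a point of $Z$ to that point. Group the points with nonempty lists by their first index, and map each group to one of its members.
> 5. Remove the mapped points from $U$.
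>
> Map any points left over to one arbitrary point.

For every $\tau$, the resulting map has size $\tilde O(K)$.

**Fact 3.** If $\tau$ is good, then with high probability `Peel` returns a summary, provided that ball search succeeds with high probability.

*Proof.* Each $S_k$ lies in one cluster by Fact 1. By (1) and Fact 2, step 4 maps points only within their clusters. It remains to show that no point is left over.

Balls in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma, unions of $K$ balls cut out at most $(n+1)^{(d+1)K}$ subsets of $U$. A fixed subset that misses more than half of $U$ contains a sample of size $m$ with probability at most $2^{-m}$. So with probability at least $1-N^{-c}$, every union of $K$ balls that contains the sample contains at least half of $U$.

By Fact 2, $\bigcup_kB_k$ contains the sample, and step 5 removes every point of this union. Hence each round at least halves $U$. ∎

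### 3.4 Guessing the Threshold

We first confine $\Delta$ to a short range.

**Fact 4.** Suppose that $Y$ occupies more than $K$ distinct locations. In time $\tilde O(n)$ we can find a number $r_0$ with $0<r_0\le\Delta$, and a partition of $Y$ into at most $K$ cells of diameter at most $n\sqrt d\,r_0$.

*Proof.* Sort the values in each coordinate, and call a positive difference between consecutive values a *gap*. For $g>0$, cut each axis at every gap of length at least $g$. The cuts partition $Y$ into cells, and points in different cells are at least $g$ apart.

The number of cells is nonincreasing in $g$, and it exceeds $K$ when $g$ is the smallest gap. By binary search, find the largest gap $r_0$ for which it exceeds $K$. There are then $K+1$ points at pairwise distance at least $r_0$. Two of them share a cluster, so $r_0\le\Delta$. Cutting only at gaps longer than $r_0$ leaves at most $K$ cells, each of extent at most $nr_0$ in every coordinate. ∎

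We never test whether a guess is good. Each point instead takes the nearest answer offered by any guess. The procedure `Summarize`$(Y)$ is as follows.

1. If $Y$ occupies at most $K$ locations, merge the duplicates and stop.
2. Apply Fact 4, and let $\pi_0$ map each cell to one of its members.
3. Run `Peel`$(Y,\tau)$ for every $\tau=r_0(1+\gamma)^j\le n\sqrt d\,r_0$, where $j=0,1,\dots$.
4. Let $\pi(x)$ be the point nearest to $x$ among its images under all the maps of steps 2 and 3.
5. Apply Fact 1 to the image of $\pi$, and return the composition.

**Fact 5.** With high probability, `Summarize` returns a summary of size at most $K$. It uses $\tilde O(1)$ ball searches and $\tilde O(n+K^2)$ further time.

*Proof.* Step 1 is correct by (1). Suppose that the procedure continues past it. If $\Delta\ge n\sqrt d\,r_0$, then $\pi_0$ is a summary. Otherwise one of the guesses is good, and Fact 3 applies to it. In both cases each $x$ has an image within distance $\Delta$. Its nearest image is then also within $\Delta$, so $\pi$ is a summary.

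There are $\tilde O(1)$ guesses. Hence $\pi$ has size $\tilde O(K)$, and every use of Fact 1 costs $\tilde O(K^2)$. ∎

## 4 Scaling

We now solve ball search. Nothing in this section assumes separability.

We associate with each point $x$ a long vector $z_x$, which we never write down. Every ball containing $x$ forces a large coordinate in $z_x$. Outside a few small regions, $z_x$ also has small norm. Its large coordinates can then be read from a short linear sketch. Throughout, $D=\lceil K^{2/3}\rceil$.

### 4.1 Batched Linear Maps

Fix an integer $s\ge1$ and a number $\beta\in[1,3/2]$ such that an $m^s\times m$ matrix can be multiplied by an $m\times m$ matrix in $O(m^{s+\beta})$ operations. We use two published choices.

- Coppersmith and Winograd [7] give $s=1$ and $\beta=1.38$.
- Lotti and Romani [20] prove that the exponent $\omega(s,1,1)$ of this product satisfies $\inf_s(\omega(s,1,1)-s)=1$. So every $\beta>1$ is attained for some $s$.

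Put
$$\rho=2\beta/3,\qquad\kappa=\max\{2,\;2(s+\beta)/3\}.$$
The first choice gives $(\rho,\kappa)=(0.92,2)$. The second gives $\rho=2/3+\varepsilon$ for any $\varepsilon\in(0,1/3]$, with $\kappa$ depending only on $\varepsilon$.

To apply a matrix with $\tilde O(D)$ rows and columns to $n$ vectors, cut the matrix into $D\times D$ blocks and the vectors into groups of $D^s$. The time is
$$\tilde O\big((n+D^s)D^\beta\big)=\tilde O(nK^\rho+K^\kappa).\tag{2}$$

### 4.2 From Distances to Inner Products

**Fact 6.** In time $\tilde O(n+K)$ we can compute vectors $a_x$ for $x\in U$, and $b_1,\dots,b_K$, all of dimension $p=\tilde O(1)$, such that with high probability:

- (i) $\|a_x\|^2\le3$, and $|\langle a_x,a_y\rangle|\le1$ whenever $\|x-y\|>\tau$;
- (ii) $\|b_k\|\le e^{-\gamma/5}$;
- (iii) $\langle a_x,b_k\rangle\ge1$ whenever $x\in B_k$.

*Proof.* We use random Fourier features [26]. Let $\eta=\gamma/16$, and draw $m=O(\eta^{-2}\log N)$ independent vectors $g_i\sim\mathcal N(0,2\tau^{-2}I)$. Define the unit vector
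$$\phi(x)=m^{-1/2}\big(\cos\langle g_i,x\rangle,\ \sin\langle g_i,x\rangle\big)_{i\le m}.$$
Then $\langle\phi(x),\phi(y)\rangle$ is an average of independent variables in $[-1,1]$ with mean $e^{-\|x-y\|^2/\tau^2}$. By Hoeffding's inequality, with high probability it is within $\eta$ of this mean for all pairs among the points and centers.

Set $a_x=\phi(x)/\sqrt{e^{-1}+\eta}$ and $b_k=\phi(\mu_k)/(1+\gamma/4)$. Property (i) is immediate, and (ii) follows from $\ln(1+\gamma/4)\ge\gamma/5$. If $x\in B_k$, then
$$\langle a_x,\phi(\mu_k)\rangle\ge\frac{e^{-(1-\gamma)/2}-\eta}{\sqrt{e^{-1}+\eta}}\ge\frac{1+\gamma/2-2\eta}{1+3\eta/2}=\frac{1+3\gamma/8}{1+3\gamma/32}\ge1+\frac\gamma4.$$
This gives (iii). ∎

From here on we assume (i)–(iii).

### 4.3 Amplification and Residuals

Tensor powers amplify inner products, but the power needed here has far too many coordinates. We therefore take one tensor factor at a time and project back to $D$ dimensions. The projections need not be accurate, because we search in the parts that they discard.

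Let $T=\lceil2\gamma^{-1}\ln(2D)\rceil$. Start from $u_0(x)=v_0(k)=(1,0,\dots,0)\in\mathbb R^D$. For $t=1,\dots,T$, define
$$\tilde u_t(x)=u_{t-1}(x)\otimes a_x,\qquad u_t(x)=Q_t\tilde u_t(x),$$
$$\tilde v_t(k)=v_{t-1}(k)\otimes b_k,\qquad v_t(k)=Q_t\tilde v_t(k).$$
Here $Q_t$ is a $D\times Dp$ matrix whose nonzero rows are orthonormal. The discarded part of center $k$, and the second moment of these parts, are
$$w_t(k)=(I-Q_t^\top Q_t)\,\tilde v_t(k),\qquad M_t=\frac1K\sum_kw_t(k)w_t(k)^\top.$$

**Fact 7.** In time $\tilde O(K^2)$, with high probability, we can choose the matrices $Q_t$ and compute all the vectors $w_t(k)$ so that $Q_T=0$ and
$$\|M_t\|_F\le2/\sqrt D\qquad(t=1,\dots,T).\tag{3}$$

*Proof.* By (ii), $\|\tilde v_t(k)\|\le e^{-\gamma t/5}\le1$. For $t=T$ this gives $\|M_T\|_F\le e^{-2\gamma T/5}\le D^{-1/2}$.

For $t<T$, sample $D$ indices $k$ uniformly and independently. Let the nonzero rows of $Q_t$ be an orthonormal basis for the span of the sampled vectors $\tilde v_t(k)$. Let $A$ be the average of $\tilde v_t(k)\tilde v_t(k)^\top$ over all $k$, and let $\hat A$ be its average over the sample.

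The sampled matrices are independent and have Frobenius norm at most 1, so $\mathbb E\|A-\hat A\|_F^2\le1/D$. The projection $P=I-Q_t^\top Q_t$ satisfies $P\hat A=0$. Therefore
$$\|M_t\|_F=\|PAP\|_F=\|P(A-\hat A)P\|_F\le\|A-\hat A\|_F.$$
By Markov's inequality, (3) holds with probability at least $3/4$. We compute $M_t$ and resample if (3) fails, for up to $O(\log(TN))$ trials.

In each trial, Gram–Schmidt costs $O(D^3p)=\tilde O(K^2)$. Computing all $v_t(k)$, all $w_t(k)$ and $M_t$ takes $\tilde O(K/D)$ products of $D\times D$ matrices. These cost $\tilde O(KD^{1.38})\le\tilde O(K^2)$. ∎

**Definition 3 (Residual vector).** The *residual vector* $z_x\in\mathbb R^{TK}$ of a point $x$ has coordinates
$$z_x(t,k)=\langle\tilde u_t(x),w_t(k)\rangle.$$

**Fact 8.** If $x\in B_k$, then $|z_x(t,k)|\ge1/T$ for some $t$.

*Proof.* Let $F_t=\langle u_t(x),v_t(k)\rangle$. Then $F_0=1$, $F_T=0$, and
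$$F_t=\langle\tilde u_t(x),Q_t^\top Q_t\tilde v_t(k)\rangle=\langle a_x,b_k\rangle F_{t-1}-z_x(t,k).$$
By (iii), $\langle a_x,b_k\rangle\ge1$. If every $|z_x(t,k)|$ were less than $1/T$, induction would give $F_t>1-t/T$ for $t=1,\dots,T$. This contradicts $F_T=0$. ∎

### 4.4 Noisy Points

Let $\theta=7TK/\sqrt D$, and note that $\theta\le7TD$. Call $x$ *noisy* if $\|z_x\|^2>\theta$.

There may be many noisy points, since the norm of $u_t(x)$ can grow exponentially in $t$. The central step of the paper is that they cannot be spread out.

**Fact 9.** Any set of noisy points with all pairwise distances greater than $\tau$ has fewer than $18DT^2$ members.

*Proof.* Let $Z_0\subseteq U$ consist of $m=18DT^2$ points with pairwise distances greater than $\tau$. We show that one of them is not noisy.

For $t=1,\dots,T$, obtain $Z_t$ from $Z_{t-1}$ by deleting the $9DT$ points with the largest values of $\|u_{t-1}(x)\|$. Then $|Z_T|=m/2$. Define
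$$G_t=\sum_{x\in Z_t}u_t(x)u_t(x)^\top,\qquad\tilde G_t=\sum_{x\in Z_t}\tilde u_t(x)\tilde u_t(x)^\top.$$
We have $\|G_0\|_F=m$. Since $G_t=Q_t\tilde G_tQ_t^\top$, we also have $\|G_t\|_F\le\|\tilde G_t\|_F$.

Fix $t\ge1$, and let $S=\operatorname{tr}G_{t-1}=\sum_{x\in Z_{t-1}}\|u_{t-1}(x)\|^2$. The matrix $G_{t-1}$ is $D\times D$, so $S^2\le D\|G_{t-1}\|_F^2$. Each $x\in Z_t$ survived the deletion, so $\|u_{t-1}(x)\|^2\le S/(9DT)$. Hence
$$\sum_{x\in Z_t}\|u_{t-1}(x)\|^4\le\frac{S^2}{9DT}\le\frac{\|G_{t-1}\|_F^2}{9T}.\tag{4}$$

Next, expand
$$\|\tilde G_t\|_F^2=\sum_{x,y\in Z_t}\langle u_{t-1}(x),u_{t-1}(y)\rangle^2\,\langle a_x,a_y\rangle^2.$$
For $x\ne y$, the last factor is at most 1 by (i). These terms therefore sum to at most $\|G_{t-1}\|_F^2$. For $x=y$, the last factor is at most 9, and (4) applies. Thus
$$\|\tilde G_t\|_F^2\le(1+1/T)\,\|G_{t-1}\|_F^2.$$
By induction, $\|\tilde G_t\|_F\le\sqrt e\,m$ for all $t\le T$.

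Finally, by the Cauchy–Schwarz inequality and (3),
$$\sum_{x\in Z_T}\|z_x\|^2\le\sum_{t=1}^T\sum_{x\in Z_t}\sum_{k=1}^K\langle\tilde u_t(x),w_t(k)\rangle^2=K\sum_{t=1}^T\operatorname{tr}(\tilde G_tM_t)\le\frac{2\sqrt e\,mTK}{\sqrt D}.$$
So some $x\in Z_T$ has $\|z_x\|^2\le4\sqrt e\,TK/\sqrt D<\theta$. ∎

The deletions occur only in this proof. The matrices $Q_t$ do not depend on them.

### 4.5 Sketching the Residuals

We use a standard heavy hitters sketch [6, 8] and include its short proof.

**Fact 10.** Let $L=\lceil\log_2(TK)\rceil$ and let $J$ be a positive integer. There is a random matrix $H$ with $2JL$ rows, $TK$ columns and $L$ nonzeros per column, and a decoder that turns $Hz$ into at most $J$ indices in time $O(JL)$. For every $z\ne0$, each index $i$ with $z_i^2\ge8L\|z\|^2/J$ is output with probability at least $1/2$.

*Proof.* Give each index an independent uniform bucket in $\{1,\dots,J\}$ and an independent uniform sign. For each bucket, each of the $L$ bit positions and each bit value, keep one counter. It holds the signed sum of the coordinates in that bucket whose index has that value in that position. The decoder spells out one index per bucket, choosing in each position the value whose counter is larger in magnitude.

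Consider the $2L$ counters of the bucket of $i$. The contributions of the other indices to these counters have expected sum of squares at most $L\|z\|^2/J\le z_i^2/8$. With probability at least $1/2$, this sum is below $z_i^2/4$. Then the counters containing $i$ exceed $|z_i|/2$ in magnitude and the others do not, so the decoder outputs $i$. ∎

**Theorem 1.** On every input, ball search can be solved with high probability in time $\tilde O(nK^\rho+K^\kappa)$.

*Proof.* Apply Facts 6 and 7. Compute the vectors $\tilde u_t(x)$ for all $x$, one value of $t$ at a time, using (2) to apply $Q_t$. Let $\tilde u(x)\in\mathbb R^{TDp}$ be their concatenation. Then $z_x=W\tilde u(x)$, where row $(t,k)$ of $W$ holds $w_t(k)$ in block $t$ and zeros elsewhere.

*The sketch.* Using fresh randomness, form a matrix $H$ by stacking:

- $O(\log N)$ Gaussian rows, which with high probability estimate every $\|z_x\|^2$ within a factor of 2;
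- $O(\log N)$ independent matrices from Fact 10, with $J=\lceil32LT^2\theta\rceil=\tilde O(D)$.

The matrix $H$ has $\tilde O(1)$ nonzeros per column, so $HW$ can be computed in time $\tilde O(KD)$. The product $HW$ has $\tilde O(D)$ rows and columns. By (2), we obtain $Hz_x=(HW)\tilde u(x)$ for all $x$ within the stated time.

*Points with estimate at most $2\theta$.* Such a point has $\|z_x\|^2\le4\theta$. Suppose that $x\in B_k$. By Fact 8, some coordinate $(t,k)$ of $z_x$ has square at least $T^{-2}\ge8L\|z_x\|^2/J$. With high probability one of the decoders outputs it, and a union bound covers all pairs $(x,k)$. We test each of the $\tilde O(D)$ decoded centers directly, and so obtain the exact list for $x$.

*Points with estimate above $2\theta$.* These points are noisy. Process them in any order, starting from $Z=\emptyset$. If $x$ is within $\tau$ of a point of $Z$, report that point. Otherwise add $x$ to $Z$ and report $x$ itself. The points of $Z$ are noisy and pairwise more than $\tau$ apart, so $|Z|<18DT^2=\tilde O(K^{2/3})$ by Fact 9.

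In both cases the remaining work is $\tilde O(D)$ per point. ∎

### 4.6 A Consequence for Codes

The ratio $\sqrt2$ between separation and radius also appears in the Johnson bound of coding theory. Theorem 1 gives an algorithmic form of that bound for codes with no structure.

**Corollary 1.** Suppose that we are given $N$ codewords in $\{\pm1\}^d$ with pairwise Hamming distance at least an integer $h$, where $1\le h\le d/2$, together with $N$ arbitrary received words. Let $f$ be a nonnegative integer below the Johnson radius $\frac12\big(d-\sqrt{d(d-2h)}\big)$. With high probability, all pairs of a codeword and a received word at Hamming distance at most $f$ can be listed in time $\tilde O(N^{1.93})$.

*Proof.* Let $\lambda=1-2f/d>0$. By integrality, $(d-2f)^2\ge d(d-2h)+1$. If a codeword $x$ is within Hamming distance $f$ of $y$, then $\langle x,y\rangle\ge\lambda d$, and so
$$\|x-\lambda y\|^2\le d(1-\lambda^2)\le2h-1/d.$$
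Take $\tau^2=4h-1/d$ and $\gamma=1/(4d^2)$. Then $(1-\gamma)\tau^2/2\ge2h-1/d$, and distinct codewords are more than $\tau$ apart.

Split the received words into blocks of $K=\lceil N^{0.9}\rceil$. For each block, run ball search with the codewords as points and the vectors $\lambda y$ as centers. Only the members of $Z$ lack a list, and we handle them by brute force. We filter the other lists by exact distance. The total time is $\tilde O\big(N^{0.1}(NK^{0.92}+K^2)\big)\le\tilde O(N^{1.93})$. ∎

## 5 LARCH

The name of the full algorithm stands for Low-rank Amplification with Residuals for Cluster Hierarchies. It keeps a forest in which each tree has a data point as its *representative*. Between batches, it retains coordinates only for the representatives.

> **Algorithm 2: LARCH**
>
> Start with an empty forest. For each batch of $\lceil K^{\kappa-\rho}\rceil$ points (the last may be smaller):
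>
> 1. Add each new point as a one-leaf tree that represents itself.
> 2. Run `Summarize` on the set of representatives, obtaining $\pi$.
> 3. For each $y$ in the image of $\pi$, join the trees whose representatives map to $y$ into one binary tree, represented by $y$.
> 4. Build the single linkage tree of the new representatives, and attach each tree of the forest in place of its representative. This is the current cluster tree.

**Theorem 2.** Let $X\subset\mathbb R^d$ be separable with respect to a clustering with at most $K$ clusters. In any arrival order, with high probability, the tree of LARCH has dendrogram purity 1 after every batch. The total time can be made either
$$\tilde O\big(NK^{2/3+\varepsilon}+K^{O_\varepsilon(1)}\big)\ \text{ for any fixed }\varepsilon>0,\qquad\text{or}\qquad\tilde O\big(NK^{0.92}+K^2\big).$$
Apart from the tree, which stores only identifiers, the algorithm uses memory $\tilde O(K^\kappa)$.

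*Proof.* By Fact 5, Theorem 1 and a union bound, every call to `Summarize` returns a summary of size at most $K$. By induction, after step 3 there are at most $K$ trees, and the leaves of each lie in the cluster of its representative.

By separability, single linkage completes all merges within clusters before it makes any merge between clusters. So the points read so far from each cluster form the leaf set of a node, and the purity is 1.

Since $\kappa-\rho\ge1$, each working set has $O(K^{\kappa-\rho})$ points. Step 2 therefore takes time and memory $\tilde O(K^\kappa)$. Step 4 takes time $\tilde O(K^2)$. There are at most $N/K^{\kappa-\rho}+1$ batches, so the total time is $\tilde O(NK^\rho+K^\kappa)$. The two choices in Section 4.1 give the two bounds. ∎

If $K$ is the exact number of clusters, the trees of the final forest are the clusters themselves.

The exponent $0.92$ can be replaced by any number above $2(\omega-1)/3$, where $\omega$ is the exponent of square matrix multiplication. The recently announced bound $\omega\le9/4$ [23], on which we do not rely, would give $5/6+\varepsilon$.

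The factor hidden in $\tilde O$ can outweigh the saving when $d$ is large. In that range a simpler method is available.

**Corollary 2.** There is an absolute constant $c_0>0$ such that, in every dimension, the purity guarantee of Theorem 2 can be achieved in time $(NK^{1-c_0}+K^3)\,d\,(\log N)^{O(1)}$.

*Proof.* For a small enough absolute constant $\delta\in(0,1)$, the second bound of Theorem 2 handles $d\le K^\delta$. For $d>K^\delta$, use batches of size $K^2$ and replace `Summarize` by the following procedure.

In each round, sample $O(K\log N)$ points of the remaining set $U$ and apply Fact 1. Let $t\le\Delta$ be the largest distance from a sample point to its nearest chosen point. Map every point of $U$ within $t$ of a chosen point to such a point, and remove it. There are at most $n^{K+2}$ possibilities for the chosen points and $t$. As in Fact 3, each round therefore halves $U$ with high probability. When $U$ is empty, apply Fact 1 to the $O(K\log N)$ chosen points.

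The distances in one round come from a product of an $n\times d$ matrix and a $d\times K$ matrix. With square blocks of side $m=\min\{d,K\}\ge K^\delta$, this product costs $O((n+K)\,dK\,m^{-0.62})$. The other work per batch is $K^2d(\log N)^{O(1)}$. Summing over the batches gives the bound. ∎

## 6 Lower Bounds

We now show that the additive term and the separability assumption are both needed. We assume SETH for randomized algorithms, and use the following consequence of it.

**Closest pair hardness (Karthik and Manurangsi [17]).** For every $\varepsilon>0$, no algorithm finds a closest pair among $n$ points of $\{0,1\}^q$ in time $n^{2-\varepsilon}q^{O(1)}$.

The bounds below hold for offline word RAM algorithms on integer inputs.

**Theorem 3.** Assume SETH, and fix $\varepsilon,\delta\in(0,1)$ and $\kappa\ge2$. In none of the following settings can an algorithm output a tree of dendrogram purity 1 with probability $2/3$ in the stated time.

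- (a) The data are separable, and the time is $\tilde O(NK^{1-\varepsilon}+K^{2-\varepsilon})$.
- (b) The diameter of each cluster is smaller than its distance to the rest of the data, and the time is $\tilde O(NK^{1-\varepsilon}+K^\kappa)$.
- (c) Every within-cluster distance is less than $1+\delta$ times every between-cluster distance, and the time is $\tilde O(NK^{1-\varepsilon}+K^\kappa)$. This holds even if the algorithm is given $K$ centers whose Voronoi cells, with ties broken by index, define the clusters.

*Proof.* Let $p_1,\dots,p_n\in\{0,1\}^q$ be a closest pair instance.

For (a) and (b) we first break ties, by replacing $p_i$ with $(3n^3p_i,\ 2ni^2+i)$. For $i>j$, the difference of the last coordinates is $(i-j)(2n(i+j)+1)$. This is less than $3n^3$. It determines $i-j$ by reduction modulo $2n$, and hence it determines $i$ and $j$. So the new set $P$ has distinct positive pairwise distances, and its closest pair is a closest pair of the original instance.

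**(a)** Take the closest pair of $P$ as one cluster and all other points as singletons. This clustering is separable, with $K=n-1$. In a tree of purity 1 the closest pair are sibling leaves. Scanning all pairs of sibling leaves finds it, in total time $\tilde O(n^{2-\varepsilon})$.

**(b)** Split $P$ into $\lceil n/k\rceil$ blocks of size at most $k=\lceil n^{1/\kappa}\rceil$. For each pair of blocks, form a *group* consisting of a fresh copy of their union. Repeat groups until their number is a power of two, $2^g=O(n^2/k^2)$. The dataset has $N=O(n^2/k)$ points.

Let $\Lambda$ be an integer larger than the diameter of $P$. Number the groups from 0. Give the points of group $j$ an extra coordinate $\Lambda\sum_i4^ij_i$, where $j_0,\dots,j_{g-1}$ are the bits of $j$.

Let group $j^*$ contain the closest pair of $P$. The ground truth consists of:

- that pair;
- the other points of group $j^*$, as singletons;
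- for each $i<g$, the union $C_i$ of the groups whose highest bit differing from $j^*$ is bit $i$.

There are at most $K=2k+g$ clusters. The pair and the singletons satisfy the condition in (b). The set $C_i$ has diameter less than $\Lambda(4^i+2)/3$, and its distance to all other points is at least $\Lambda(2\cdot4^i+1)/3$. So it satisfies the condition too.

Scanning the sibling leaves that come from a common group finds the closest pair. The total time is $\tilde O(n^2k^{-\varepsilon}+k^\kappa)=\tilde O(n^{2-\varepsilon/\kappa})$.

**(c)** Split the original points at random into halves $U$ and $V$. A fixed closest pair is split with probability at least $1/2$. It therefore suffices to find a nearest point of $V$ for every $u\in U$, and to repeat a constant number of times. We handle $V$ in blocks of $K=\lceil n^{1/\kappa}\rceil$ points.

Give each $u\in U$ a random tag $t_u\in\{\pm1\}^{q'}$, where $q'=\lceil2q/\delta\rceil+\Theta(\delta^{-2}\log n)$. With high probability, all squared distances between distinct tags lie in $(1\pm\delta/4)\,2q'$. Use the points $(u,t_u)$ as data, and the points $(v,0)$, for $v$ in the block, as centers.

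Any two squared distances between distinct data points have ratio at most $(1+\delta/2)/(1-\delta/4)\le1+\delta$. So the condition in (c) holds. Also $\|(u,t_u)-(v,0)\|^2=\|u-v\|^2+q'$, so the nearest center identifies a nearest $v$ in the block.

In a tree of purity 1, each cluster is an interval of the left-to-right order of the leaves. Binary search finds all the intervals and their centers with $O(K\log n)$ brute-force nearest center queries, in time $\tilde O(K^2)$. We repeat this $O(\log n)$ times per block, cutting off runs that exceed the time bound, and keep the nearest answer for each $u$. The total time is
$$\tilde O\big((n/K)(nK^{1-\varepsilon}+K^\kappa)\big)=\tilde O(n^{2-\varepsilon/\kappa}).$$

Each of the three running times contradicts closest pair hardness. ∎

Both relaxed problems can be solved in polynomial time: (b) by single linkage, and (c) by comparing every point with every center. The obstacle in each is purely computational.

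## 7 Related Work

**Clustering separable data.** Our problem and assumption come from Kobren et al. [18], whose collapsed mode also takes an upper bound on the number of clusters. Ackerman and Dasgupta [1] had earlier shown that incremental methods can detect such clusterings, which they call perfect. Monath et al. [22] extend the purity guarantee to a more general notion of separation, and Menon et al. [21] study online trees under an objective function. None of these works gives a worst-case cost per point that is sublinear in $K$.

Balcan, Blum and Vempala [5] introduced the weaker condition of strict separation. The condition in Theorem 3(b) implies it, so that lower bound covers their setting. Almost linear time is known for some mixture models, under distributional assumptions and separation between the means [9]. Summarizing batches [13] and alternating sampling with pruning [10] are standard devices.

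**Near neighbor search.** With a margin of $1+\gamma$, hashing gives query exponent $1-\Theta(\gamma)$ at its balanced setting, or very fast queries with space $K^{O(1/\gamma^2)}$ [3]. The batch algorithm of Alman, Chan and Williams saves $\tilde\Omega(\gamma^{1/3})$ in the exponent [2]. Under SETH, no method for general approximate near neighbor search has both a fixed polynomial saving and fixed polynomial preprocessing for all $\gamma$ [27]. To our knowledge, Theorem 2 is the first such bound for separable clustering in high dimension whose exponents do not depend on a margin.

**Finding correlations.** The closest algorithms are those of Valiant [28] and of Karppa, Kaski and Kohonen [16]. They combine tensor powers, signed aggregation and fast matrix multiplication, and we follow that outline. Pagh [25] similarly sketches a matrix product to find its large entries. These methods need the unwanted entries to be much smaller than the wanted ones, either for most pairs or in Frobenius norm. Ball search makes no such promise, since a point may lie just outside every ball.

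Compressing a tensor one factor at a time is the idea behind tensor trains [24], and Li and Liu [19] use iterated projections of this kind to cluster mixtures. Fact 7 is a row sampling argument in the style of Frieze, Kannan and Vempala [11]. The new steps are to search in the discarded residuals (Fact 8), and to bound them using only the distances among the points being searched (Fact 9).

## 8 Conclusion

We have shown that separability, introduced in [18] to guarantee accuracy, also guarantees speed. It permits exact one-pass clustering in high dimension at an amortized cost of about $K^{2/3}$ per point. Under SETH, two slight weakenings of it permit no polynomial saving at all.

This falls short of the logarithmic search that motivated PERCH. We do not know whether the exponent $2/3$ can be lowered, whether a polynomial saving is possible when each point must be placed as soon as it arrives, or whether fast matrix multiplication can be avoided.
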